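# Multi-Dimensional HITS Beyond the Contraction Threshold on Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Dimensional HITS centrality of a temporal multilayer network is known to exist, to be unique and to attain the largest singular value of the adjacency tensor when the homogeneity matrix of the model has spectral radius $\rho<1$. For connected networks this is also known when $\rho=1$. We prove that on every connected network the three properties persist over an explicit range of exponents with $\rho>1$. On a disconnected network at least one of them fails whenever $\rho\ge1$. The range depends on the Perron vector at $\rho=1$ and on a gap parameter, and its leading constant is optimal in the worst case, already for uniform exponents. A damped power iteration converges from every positive starting point throughout this range. A second criterion, based on hypercontractivity, gives the exact threshold for uniform exponents on orthogonal arrays of index one. For the five-dimensional model this threshold can be as large as $\rho=4$.

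## 1 Introduction

An interaction in a temporal multilayer network involves two nodes, two layers and a time stamp, so the network is described by a nonnegative tensor of order five. Arrigo and Tudisco [3] extended Kleinberg's HITS [12] to this setting. Their model, MD-HITS, couples five score vectors and raises the five update rules to powers $\alpha_1,\dots,\alpha_5$. Their main theorem gives existence, uniqueness and maximality of the scores when an associated matrix $M_\alpha$ satisfies $\rho(M_\alpha)<1$.

This condition does not depend on the network. If all exponents equal $\alpha$, it reads $\alpha<1/4$, whereas the direct analogue of HITS has $\alpha=1$. The proof is a contraction argument, and its Lipschitz bound exceeds one when $\alpha>1/4$.

We show that every connected network admits larger exponents, and we quantify the gain. For example, with uniform exponents the centrality of a connected network exists, is unique and attains the largest singular value whenever
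$$
0<4-\frac1\alpha<\frac{1-\zeta}{1+\log(1/\pi_*)}.
$$
Here $1-\zeta>0$ is the spectral gap of a random walk and $\pi_*>0$ measures the smallest scores, both computed at $\alpha=1/4$. The tensor may be arbitrarily sparse. Theorem 2.3 gives a stronger condition, valid for nonuniform exponents and tensors of any order, and shows that connectedness is necessary.

After a review of the literature in §1.1, we set up the model and prove the main theorem in §2. That section also contains a uniqueness criterion that applies to a given eigenvector. In §3 we give a convergent algorithm. In §4 we prove that the constants are optimal and compute exact thresholds for a family of sparse networks.

### 1.1 Related work

The Perron–Frobenius theory of $\ell^p$ singular vectors goes back to Lim [13] and to Friedland, Gaubert and Han [8]. Gautier, Tudisco and Hein [11] cover weakly irreducible tensors throughout the region $\rho(M_\alpha)\le1$. Gautier and Tudisco [10], and Gautier, Hein and Tudisco [9] for matrices, go beyond this region by means of Birkhoff contraction ratios. Their explicit bounds improve on $\rho(M_\alpha)\le 1$ when all entries are positive, which excludes sparse networks. Our conditions need no such positivity. We do not claim that they are always better on positive tensors.

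For connected $r$-uniform hypergraphs, Nikiforov [15] proved that nonnegative maximizers on the $\ell^p$ sphere are positive when $p>r-1$, and showed that they need not be unique when $p<r$. Lemma 2.1(a) below is the multilinear form of his positivity result.

There is a parallel in elliptic equations, where uniqueness for slightly superlinear exponents was studied by Lin [14], by Damascelli, Grossi and Pacella [6], and by Brasco and Lindgren [4]. We borrow from that literature the strategy of combining a priori bounds, nondegeneracy and continuation in the exponent. Dolbeault and Kowalczyk [7] compare uniqueness thresholds with optimal constants in functional inequalities, and §2.4 has the same aim. The inequalities used there are of the type studied in [1, 5].

To our knowledge, the new ingredients here are the moment bound of Lemma 2.2 and the explicit estimates built on it.

## 2 The model

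Let $\mathcal A\ne0$ be a nonnegative tensor of order $d\ge2$. Temporal multilayer networks have $d=5$. An index whose slice of $\mathcal A$ vanishes receives score zero, and we delete all such indices.

Let $V_s$ be the remaining index set in mode $s$, and let $V$ be the disjoint union of the $V_s$. Its elements are the *components*. The *edges* are the tuples $e=(e_1,\dots,e_d)$ with $\mathcal A_e>0$. They form a set $E$, and we also regard each edge as a subset of $V$. The network is *connected* if the hypergraph $(V,E)$ is connected. This is weak irreducibility in the sense of [8].

### 2.1 Multi-Dimensional HITS

For $x=(x_1,\dots,x_d)$ and positive exponents $\alpha=(\alpha_1,\dots,\alpha_d)$, put
$$
f_s(x)_i=\sum_{e:\,e_s=i}\mathcal A_e\prod_{r\ne s}x_r(e_r).
$$
A tuple with nonzero blocks is an *eigenvector* if $f_s(x)^{\alpha_s}=\lambda_sx_s$ for all $s$, where powers act entrywise and preserve signs. We identify eigenvectors that differ by positive scalings of the blocks. An MD-HITS centrality is a positive eigenvector, scaled so that $\|x_s\|_\infty=1$.

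We use the parameters
$$
\theta_s=\frac1{p_s}=\frac{\alpha_s}{1+\alpha_s},\qquad \kappa=\sum_s\theta_s,\qquad w_s=\frac{\theta_s}{\kappa},\qquad t=\frac{\kappa-1}{\theta_*}=\frac{1-1/\kappa}{w_*},
$$
where $\theta_*=\min_s\theta_s$ and $w_*=\min_sw_s$. The direction $w$ stays fixed whenever $\kappa$ varies.

The matrix $M_\alpha$ has zero diagonal and $(s,r)$ entry $\alpha_r$ for $r\ne s$. Its Perron root $\rho$ solves $\sum_s\alpha_s/(\rho+\alpha_s)=1$. Hence **$\rho(M_\alpha)-1$, $\kappa-1$ and $t$ have the same sign**. For uniform exponents, $\rho(M_\alpha)=(d-1)\alpha$ and $t=d-1-1/\alpha$.

Let $\Delta$ be the set of nonnegative functions on $V$ that sum to one on each $V_s$, and let $\Delta^\circ$ be its relative interior. Define
$$
\Phi_\kappa(y)=\sum_e\mathcal A_e\prod_sy(e_s)^{\kappa w_s}\qquad(y\in\Delta),
$$
and, for $y\in\Delta^\circ$,
$$
\mu^y_e=\frac{\mathcal A_e\prod_sy(e_s)^{\theta_s}}{\Phi_\kappa(y)},\qquad T(y)(v)=\sum_{e\ni v}\mu_e^y .
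$$

Substitute $y_s=x_s^{p_s}/\|x_s\|_{p_s}^{p_s}$. The $s$-th block of $T(y)$ is then proportional to $x_sf_s(x)$. Also $y(v)\,\partial_v\Phi_\kappa(y)=\theta_s\Phi_\kappa(y)T(y)(v)$ for $v\in V_s$. For positive $x$ the following are therefore equivalent:

- $x$ is an eigenvector;
- $T(y)=y$;
- $y$ is a critical point of $\Phi_\kappa$ on $\Delta^\circ$.

We call such a $y\in\Delta^\circ$ a *solution*. Its *value* $\Phi_\kappa(y)$ is the corresponding $\ell^{p_1,\dots,p_d}$ singular value of $\mathcal A$.

**Definition.** A nonnegative eigenvector is *maximal* if the associated $y$ maximizes $\Phi_\kappa$ on $\Delta$. MD-HITS is *well posed* if there is exactly one positive eigenvector and it is maximal.

Eigenvalues change when the blocks are rescaled, so comparing them requires a normalization. We always compare them at unit $p_s$-norms. Any real eigenpair $(\lambda',z)$ normalized in this way satisfies
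$$
|\lambda_s'|^{1/\alpha_s}=\sum_i|z_s(i)|\,|f_s(z)_i|\le\max_\Delta\Phi_\kappa .
$$
The eigenvalue $\lambda$ of a maximal eigenvector thus has $\lambda_s\ge|\lambda'_s|$ for every $s$. In particular, $\prod_s\lambda_s^{\beta_s}\ge\prod_s|\lambda'_s|^{\beta_s}$ for every $\beta>0$. By [3, 11], MD-HITS is well posed on every network when $t<0$.

### 2.2 Two preliminary estimates

Set $a=\min_{e\in E}\mathcal A_e/\sum_e\mathcal A_e$ and $\nu=\kappa-\theta_*=1-(1-t)\theta_*$. Since $\Phi_\kappa\le\sum_e\mathcal A_e$,
$$
\mu_e^y\ge a\prod_sy(e_s)^{\theta_s}.\tag{2.1}
$$
The first lemma collects standard facts. Part (c) is contained in [11].

**Lemma 2.1.** *Let the network be connected and let $0\le t<1$.*

*(a) Every maximizer of $\Phi_\kappa$ is positive, and hence is a solution.*

*(b) The solutions for all parameters in $[1,\kappa]$ lie in one compact subset of $\Delta^\circ$.*

*(c) For $\kappa=1$ there is exactly one solution, and it maximizes $\Phi_1$.*

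*Proof.* (a) If a maximizer $y$ has a zero entry, then by connectedness some edge contains both a zero entry and a positive entry. That edge contributes nothing to $\Phi_\kappa(y)$. For fixed $u\in\Delta^\circ$ it follows that
$$
\Phi_\kappa((1-\delta)y+\delta u)\ge(1-\delta)^\kappa\Phi_\kappa(y)+C\delta^{\nu}\qquad(0<\delta<1/2)
$$
with $C>0$. Since $\nu<1$, this contradicts maximality for small $\delta$.

(b) Let $m_e$ and $M_e$ be the smallest and largest entries of a solution on the edge $e$. By (2.1), $m_e\ge\mu^y_e\ge aM_e^{\theta_*}m_e^{\nu}$. Therefore
$$
m_e\ge\big(a^{1/w_*}M_e\big)^{1/(1-t)}.
$$
The same bound holds for all parameters in $[1,\kappa]$, because $t$ increases with $\kappa$. Some entry of $y$ is at least $1/|V_1|$. Propagating the bound along chains of edges gives a uniform positive lower bound on all entries.

(c) A solution $y$ exists by (a). For $y'\in\Delta$ and $h=y'/y$, the arithmetic–geometric mean (AM–GM) inequality gives
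$$
\frac{\Phi_1(y')}{\Phi_1(y)}=\sum_e\mu_e^y\prod_sh(e_s)^{w_s}\le\sum_e\mu_e^y\sum_sw_sh(e_s)=1.
$$
Equality forces $h$ to be constant on each edge, and so $h=1$. Thus any solution is the unique maximizer. ∎

Given a solution $y$, let $X=(X_1,\dots,X_d)$ be a random edge with law $\mu^y$, and write $\mathbb E_y$ for its expectation. The coordinate $X_s$ has law $y|_{V_s}$. For a function $g$ on $V$ we abbreviate $g(X_s)$ to $g_s$. The next lemma is the main tool of the paper.

**Lemma 2.2.** *Let $X$ be a random edge with any law, and let $t>0$. Assume one of the following:*

*(A) $t\le1$;*

*(B) the exponents are uniform and any $\lceil t\rceil$ coordinates of $X$ are independent.*

*Let $g>0$ and $U=\prod_rg_r^{\theta_r}$, and suppose that $g_s\ge\mathbb E[U\mid X_s]$ for all $s$. Then the function*
$$
\Lambda(q)=\sum_sw_s\log\mathbb E\,g_s^q
$$
*satisfies $\Lambda(\theta_*)\le0$.*

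*Proof.* Assume (A). Put $B_{sr}=(\theta_r-\theta_*\delta_{sr})/\nu$, where $\delta_{sr}$ is the Kronecker symbol. Then $B\ge0$, $\sum_rB_{sr}=1$ and $\sum_sw_sB_{sr}=w_r$. Moreover,
$$
g_s^{\theta_*}=\prod_r\big(Ug_r^{-\nu}\big)^{B_{sr}}.
$$
Conditioning on $X_r$ and applying Jensen's inequality gives
$$
\mathbb E[Ug_r^{-\nu}]\le\mathbb E\,g_r^{(1-t)\theta_*}\le\big(\mathbb E\,g_r^{\theta_*}\big)^{1-t}.
$$
By Hölder's inequality,
$$
\log\mathbb E\,g_s^{\theta_*}\le(1-t)\sum_rB_{sr}\log\mathbb E\,g_r^{\theta_*}.
$$
Averaging with the weights $w_s$ yields $\Lambda(\theta_*)\le(1-t)\Lambda(\theta_*)$, which proves the claim.

Assume (B). Put $j=\lceil t\rceil$, $m=d-j$ and $u=g^{\theta_*}$. We have $m\ge1$ because $t<d-1$. Also $1/\theta_*-m=j-t\in[0,1)$. As above, $\mathbb E[Uu_r^{-m}]\le(\mathbb Eu_r)^{j-t}$. For every set $J$ of $j$ modes,
$$
\prod_{s\in J}u_s=\prod_{r\notin J}(Uu_r^{-m})^{1/m}.
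$$
Independence and Hölder's inequality give
$$
\sum_{s\in J}\log\mathbb Eu_s\le\frac{j-t}m\sum_{r\notin J}\log\mathbb Eu_r.
$$
Averaging over $J$ yields $j\Lambda(\theta_*)\le(j-t)\Lambda(\theta_*)$, and the claim follows. ∎

### 2.3 Existence, uniqueness and maximality beyond the threshold

Each solution $y$ defines a random walk $P_y$ on $V$. From $v$, choose an edge $e\ni v$ with probability $\mu^y_e/y(v)$, and then move to $e_s$ with probability $w_s$. This walk is self-adjoint for the inner product $\langle\psi,\psi'\rangle_y=\sum_sw_s\mathbb E_y\psi_s\psi_s'$, and
$$
\langle\psi,P_y\psi\rangle_y=\mathbb E_y\Big(\sum_sw_s\psi_s\Big)^2.\tag{2.2}
$$
On a connected network $P_y$ is irreducible, so its second largest eigenvalue $\zeta(y)$ lies in $[0,1)$.

For a connected network, let $\pi$ be the solution at $\kappa=1$. The symbols $\mu^\pi$, $\mathbb E_\pi$ and $P_\pi$ always refer to $\kappa=1$. Put
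$$
\sigma_0=\Phi_1(\pi),\qquad\zeta=\zeta(\pi),\qquad\pi_*=\prod_s\Big(\min_{V_s}\pi\Big)^{w_s},\qquad N=\prod_s|V_s|^{w_s}.
$$
For $S\subseteq V$, let $\sigma(S)$ be the maximum of $\Phi_1$ when only the edges contained in $S$ are kept. Define
$$
\xi=\max_{S\subseteq V}\frac{\min\{\sigma(S),\sigma(V\setminus S)\}}{\sigma_0},\qquad\eta=\min\{\zeta,\xi\}<1.
$$
The number $\zeta$ is a matrix eigenvalue, while $\xi$ measures how well the network splits into two competing parts. All these quantities depend only on $\mathcal A$ and $w$.

**Theorem 2.3.** *(a) Let the network be connected and let $0<t<1$. If*
$$
\eta<(1-t)\,\pi_*^{\,t},\tag{2.3}
$$
*then MD-HITS is well posed. In particular, it is well posed whenever*
$$
0<t<\frac{1-\zeta}{1+\log(1/\pi_*)}.\tag{2.4}
$$

*(b) Let the network be connected and let $0<t<1$. Under the weaker condition*
$$
\eta<(1-t)\,N^{1-\kappa},\tag{2.5}
$$
*there is exactly one maximal nonnegative eigenvector, and it is positive.*

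*(c) On a disconnected network, MD-HITS is not well posed for any $t\ge0$.*

Consequently, along any direction $w$, the conclusions of [3] extend to an interval of values $\rho(M_\alpha)>1$ if and only if the network is connected.

*Proof.* In Steps 1–4 the network is connected and $0<t<1$. We show that every solution has a large value, and that at most one solution can have a large value. Write $\varepsilon=\kappa-1=t\theta_*$, and note that
$$
\mathcal A_e=\sigma_0\,\mu_e^\pi\prod_s\pi(e_s)^{-w_s}.\tag{2.6}
$$

**Step 1. Every solution has value at least $\sigma_0\pi_*^t$.**

Let $y$ be a solution with value $\sigma$, and put $h=y/\pi$. By (2.6), the equation $T(y)=y$ becomes
$$
h_s=\frac{\sigma_0}{\sigma}\,\mathbb E_\pi\Big[\prod_r\pi(X_r)^{\varepsilon w_r}h_r^{\theta_r}\,\Big|\,X_s\Big]\ge K\,\mathbb E_\pi\Big[\prod_rh_r^{\theta_r}\,\Big|\,X_s\Big],\qquad K=\frac{\sigma_0\pi_*^\varepsilon}{\sigma}.
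$$
Hence $g=K^{1/\varepsilon}h$ satisfies the hypotheses of Lemma 2.2(A). The lemma gives
$$
K^{1/t}\prod_s\big(\mathbb E_\pi h_s^{\theta_*}\big)^{w_s}\le1.
$$
Since $\mathbb E_\pi h_s=1$ and $h_s\le1/\min_{V_s}\pi$, we have $\mathbb E_\pi h_s^{\theta_*}\ge(\min_{V_s}\pi)^{1-\theta_*}$. Therefore $K\le\pi_*^{\varepsilon-t}$, that is, $\sigma\ge\sigma_0\pi_*^t$.

**Step 2. Every solution $y$ with value $\sigma$, at any parameter in $[1,\kappa]$, satisfies**
$$
b\,\sigma\le\eta\,\sigma_0,\qquad\text{where }b=1-\frac{1-\zeta(y)}{w_*}.\tag{2.7}
$$

For $z\in\mathbb R^d$ put
$$
Q(z)=\frac1{w_*}\Big[\Big(\sum_sw_sz_s\Big)^2-(1-w_*)\sum_sw_sz_s^2\Big].
$$
Aldaz [2, Theorem 2.2] proved that, for $z\ge0$,
$$
\sum_sw_sz_s^2-\prod_sz_s^{2w_s}\le\frac1{w_*}\Big[\sum_sw_sz_s^2-\Big(\sum_sw_sz_s\Big)^2\Big].
$$
Thus $Q(z)\le\prod_s|z_s|^{2w_s}$ if the entries of $z$ are all positive or all negative.

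In every other case $Q(z)\le0$. Indeed, after replacing $z$ by $-z$ if necessary, we have $\sum_sw_sz_s\ge0$ and $z_r\le0$ for some $r$. Dropping that term and using the Cauchy–Schwarz inequality gives $(\sum_sw_sz_s)^2\le(1-w_r)\sum_sw_sz_s^2$.

Let $\psi$ be any function on $V$ with
$$
\langle\psi,P_y\psi\rangle_y\ge\zeta(y)\|\psi\|_y^2,\tag{2.8}
$$
and let $E_\psi$ be the set of edges on which $\psi$ is everywhere positive or everywhere negative. Using (2.2), the bounds on $Q$, and the fact that $y\le1$ and the parameter is at least one, we obtain
$$
b\|\psi\|_y^2\le\mathbb E_yQ(\psi_1,\dots,\psi_d)\le\frac1\sigma\sum_{e\in E_\psi}\mathcal A_e\prod_s\big(y\psi^2\big)(e_s)^{w_s}.\tag{2.9}
$$
Let $\phi$ be an eigenfunction of $P_y$ for $\zeta(y)$. It is orthogonal to the constants. We apply (2.9) in two ways.

First, every $\psi\in\operatorname{span}\{1,\phi\}$ satisfies (2.8). Choose a nonzero such $\psi$ for which $z=\psi\sqrt{y/\pi}$ satisfies $\langle z,1\rangle_\pi=0$. Then $\|z\|_\pi=\|\psi\|_y$. On an edge of $E_\psi$, the AM–GM inequality gives $\prod_s|z(e_s)|^{2w_s}\le(\sum_sw_sz(e_s))^2$. By (2.6) and (2.9),
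$$
b\|\psi\|_y^2\le\frac{\sigma_0}\sigma\langle z,P_\pi z\rangle_\pi\le\frac{\sigma_0}\sigma\,\zeta\,\|\psi\|_y^2 .
$$
So $b\sigma\le\zeta\sigma_0$.

Second, the positive part $\psi=\phi_+$ is nonzero. It satisfies (2.8) because $P_y\phi_+\ge(P_y\phi)_+=\zeta(y)\phi_+$. Let $S=\{\phi>0\}$. By homogeneity and the AM–GM inequality, the last sum in (2.9) is at most
$$
\sigma(S)\prod_s\Big(\sum_{V_s}y\psi^2\Big)^{w_s}\le\sigma(S)\|\psi\|_y^2.
$$
Hence $b\sigma\le\sigma(S)$. The negative part of $\phi$ gives $b\sigma\le\sigma(V\setminus S)$ in the same way. So $b\sigma\le\xi\sigma_0$, and (2.7) follows.

**Step 3. At most one solution has value greater than $\eta\sigma_0/(1-t)$.**

Fix $\bar\sigma>\eta\sigma_0/(1-t)$. Call a pair $(k,y)$ *good* if $1\le k\le\kappa$, the point $y$ is a solution at parameter $k$, and $\Phi_k(y)\ge\bar\sigma$. The good pairs form a compact set by Lemma 2.1(b).

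For a good pair, (2.7) gives $b<1-t$. Equivalently, $\zeta(y)<1-tw_*=1/\kappa$, so $k\zeta(y)<1$.

A tangent vector to $\Delta^\circ$ at $y$ has the form $y\psi$, where $\mathbb E_y\psi_s=0$ for all $s$. In particular $\langle\psi,1\rangle_y=0$. Taylor expansion gives
$$
\frac{\Phi_k(y+\tau y\psi)}{\Phi_k(y)}=\mathbb E_y\prod_s(1+\tau\psi_s)^{kw_s}=1+\frac{k\tau^2}2\Big(k\langle\psi,P_y\psi\rangle_y-\|\psi\|_y^2\Big)+O(\tau^3).
$$
The Hessian is therefore negative definite at every good pair. By the implicit function theorem, a locally unique smooth branch of solutions $y(k)$ passes through each good pair. Along this branch,
$$
\frac d{dk}\Phi_k(y(k))=(\partial_k\Phi_k)(y(k))\le0,
$$
because $y(k)$ is critical and its entries are at most one. So the branch stays good as $k$ decreases. By compactness and local uniqueness, it extends down to $k=1$.

Now take two good pairs with $k=\kappa$. Their branches both end at $\pi$, by Lemma 2.1(c). The set of parameters at which the branches agree is closed, and it is open in $[1,\kappa]$ by local uniqueness. Hence they agree at $\kappa$. Since $\bar\sigma$ was arbitrary, Step 3 follows.

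**Step 4. Proof of (a) and (b).**

Under (2.3), Steps 1 and 3 show that there is at most one solution. By Lemma 2.1(a), a maximizer of $\Phi_\kappa$ is a solution. This proves well-posedness. Condition (2.4) implies $t<1$, and it implies (2.3) because
$$
(1-t)\pi_*^t\ge1-t\big(1+\log(1/\pi_*)\big).
$$

For (b), use Jensen's inequality and the bound $\log|V_s|$ on the entropy of $\pi|_{V_s}$:
$$
\Phi_\kappa(\pi)=\sigma_0\,\mathbb E_\pi\prod_s\pi(X_s)^{\varepsilon w_s}\ge\sigma_0N^{-\varepsilon}.\tag{2.10}
$$
Under (2.5), every maximizer is thus a solution with value greater than $\eta\sigma_0/(1-t)$. By Step 3 there is only one. Condition (2.5) is weaker than (2.3) because $\pi_*\le1/N$ and $\varepsilon\le t$.

**Step 5. Proof of (c).**

Suppose that a solution $y$ maximizes $\Phi_\kappa$. Let $S$ be a maximal connected piece of the network, and let $m\in(0,1)$ be the $\mu^y$-mass of its edges. Then $y$ has mass $m$ on each $S\cap V_s$.

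For $m'\in(0,1)$, multiply $y$ by $m'/m$ on $S$ and by $(1-m')/(1-m)$ elsewhere. The new point lies in $\Delta^\circ$, and the value is multiplied by
$$
m\Big(\frac{m'}m\Big)^\kappa+(1-m)\Big(\frac{1-m'}{1-m}\Big)^\kappa\ge1 .
$$
All these points are therefore interior maximizers, hence solutions. So uniqueness fails. ∎

### 2.4 Relation with hypercontractivity

Theorem 2.3 uses only information at $\kappa=1$. If a solution $y$ at the target exponents is available, it can itself certify well-posedness. For $k>0$, consider the inequality
$$
\mathbb E_y\prod_sg_s^{kw_s}\le\prod_s(\mathbb E_yg_s)^{kw_s}\qquad\text{for all }g\ge0.\tag{$H_k$}
$$
The case $k=1$ is Hölder's inequality. If $k'<k$, then $(H_k)$ implies $(H_{k'})$: apply it to $g^{k'/k}$ and use Jensen's inequality. Taking $g=y'/y$ with $y'\in\Delta$ shows that $y$ is maximal if and only if $(H_\kappa)$ holds.

Recall that $\kappa=1+t\theta_*$. The next result shows that raising this exponent to $1+t$ excludes all other solutions.

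**Theorem 2.4.** *Let $t>0$, and let $y$ be a solution satisfying $(H_{1+t})$. Assume either that $t\le1$, or that the exponents are uniform and any $\lceil t\rceil$ coordinates are independent under $\mu^y$. Then MD-HITS is well posed.*

*Proof.* The solution $y$ is maximal because $\kappa<1+t$. Let $y'$ be any solution, let $\sigma$ and $\sigma'$ be the values of $y$ and $y'$, and put
$$
g=(\sigma/\sigma')^{1/(\kappa-1)}\,y'/y,\qquad U=\prod_rg_r^{\theta_r}.
$$
The equation $T(y')=y'$ reads $g_s=\mathbb E_y[U\mid X_s]$. Hence $\Lambda(1)=\log\mathbb E_yU$, and $\Lambda(\theta_*)\le0$ by Lemma 2.2. Applying $(H_{1+t})$ to $g^{\kappa/(1+t)}$ gives
$$
\Lambda(1)\le(1+t)\,\Lambda\Big(\frac{1+t\theta_*}{1+t}\Big).
$$
If $g$ is nonconstant on some $V_s$, then $\Lambda$ is strictly convex. The right-hand side is then strictly less than $\Lambda(1)+t\Lambda(\theta_*)\le\Lambda(1)$, a contradiction. So $y'/y$ is constant on each $V_s$, and the normalization gives $y'=y$. ∎

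For uniform exponents the hypothesis can be checked by linear algebra. Let $y_{\min}=\min_Vy$, and let $\varrho$ be the least nonnegative number such that
$$
\operatorname{Cov}_y(u(X_s),v(X_r))\le\varrho\sqrt{\operatorname{Var}_yu(X_s)\,\operatorname{Var}_yv(X_r)}
$$
for all $s\ne r$ and all functions $u,v$. This is the largest second singular value among the normalized two-mode marginals of $\mu^y$.

**Corollary 2.5.** *Let the exponents be uniform and let $0<t<1$. If a solution $y$ satisfies*
$$
\varrho\le\frac{1-t}{1+t}\,y_{\min}^{\,t},
$$
*then $(H_{1+t})$ holds and MD-HITS is well posed.*

*Proof.* We use the General Hypercontractivity Theorem [16, Chapter 10] in its one-variable form. On a finite probability space whose atoms have mass at least $y_{\min}$, and for $1<q<2$, it states that
$$
(\mathbb Eu)^2+\varrho\operatorname{Var}u\le\|u\|_q^2\qquad\text{whenever }0\le\varrho\le(q-1)\,y_{\min}^{2/q-1}.
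$$
Take $k=1+t$ and $q=2/k$. The definition of $\varrho$ and the Cauchy–Schwarz inequality then give $\mathbb E_y[u(X_s)v(X_r)]\le\|u\|_q\|v\|_q$ for $s\ne r$. With modes indexed cyclically, Hölder's inequality yields
$$
\mathbb E_y\prod_sg_s^{k/d}\le\prod_s\Big(\mathbb E_y\,g_s^{k/2}g_{s+1}^{k/2}\Big)^{1/d}\le\prod_s(\mathbb E_yg_s)^{k/d}.
$$
This is $(H_{1+t})$, and Theorem 2.4 applies. ∎

For example, suppose that every mode has $n$ indices and that all slices have the same total weight. The uniform $y$ is then a solution. If $\varrho\le n^{-\delta}$ for a fixed $\delta\in(0,1]$, the corollary covers every fixed $t\in(0,\delta)$ once $n$ is large. For such networks the gain over $\rho(M_\alpha)=1$ does not shrink with the size.

## 3 The algorithm

We use a damped power iteration in the variables $y$.

> **Algorithm 1.** Choose $y^{(0)}\in\Delta^\circ$. For $k=0,1,2,\dots$ set
> $$y^{(k+1)}=\tfrac12\big(y^{(k)}+T(y^{(k)})\big).$$
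> The scores in mode $s$ are the entries of $(y^{(k)}|_{V_s})^{\theta_s}$, divided by their maximum.

Each step takes $O(d|E|)$ operations, and the modes can be updated in parallel.

**Theorem 3.1.** *Let the network be connected and let $0\le t<1$. If MD-HITS is well posed, then Algorithm 1 converges to the unique solution from every $y^{(0)}\in\Delta^\circ$. If $t>0$ and only (2.5) is assumed, then it converges to the unique maximizer from $y^{(0)}=\pi$.*

In particular, the case $t=0$ computes $\pi$.

*Proof.* We first show that the value increases. Write $y=y^{(k)}$ and $y'=y^{(k+1)}$. Jensen's inequality and the bound $y'\ge\sqrt{y\,T(y)}$ give
$$
\log\frac{\Phi_\kappa(y')}{\Phi_\kappa(y)}\ge\sum_s\theta_s\sum_{V_s}T(y)\log\frac{y'}y\ge\frac12\sum_s\theta_s\sum_{V_s}T(y)\log\frac{T(y)}y .
$$
The inner sums on the right are relative entropies. Hence $\Phi_\kappa(y^{(k)})$ is nondecreasing. It is also bounded, so $T(y^{(k)})-y^{(k)}\to0$ by Pinsker's inequality. Every limit point in $\Delta^\circ$ is therefore a solution.

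Next we show that such a limit point exists. Put
$$
\ell_k=-\log y^{(k)},\qquad L_k(e)=\max_{v\in e}\ell_k(v),\qquad L_k=\max_{v\in V}\ell_k(v).
$$
The damping gives $\ell_{k+1}\le\ell_k+1$. By (2.1), for every $v\in e$,
$$
L_{k+1}(e)\le\nu L_k(e)+\ell_k(v)+\log(2/a),\qquad\text{with }\nu<1.\tag{3.1}
$$

Fix $k$ and let $m=\lceil\log(2+L_k)/\log(1/\nu)\rceil$. Order the edges so that the first contains a component with $\ell_k\le\log|V_1|$ and each later edge meets an earlier one. Divide the next $m|E|$ steps into $|E|$ blocks of length $m$. Implied constants below depend only on $\mathcal A$ and $\alpha$.

During these steps all entries of $\ell$ are at most $L_k+m|E|$, and an entry that is $O(m)$ at some time remains $O(m)$. We claim that all entries on the $j$-th edge are $O(m)$ at the end of the $j$-th block. By induction on $j$, that edge contains a component $v$ with $\ell(v)=O(m)$ throughout the block. Iterating (3.1) $m$ times then bounds its entries by
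$$
\nu^m(L_k+m|E|)+O(m)=O(m).
$$
This proves the claim, and so $L_{k+m|E|}\le C\log(2+L_k)$ with $C$ independent of $k$.

Choose $\bar L$ such that $C\log(2+L)\le L-1$ for all $L\ge\bar L$. Whenever $L_k\ge\bar L$, some later term is at most $L_k-1$. Hence $L_k\le\bar L$ infinitely often, and there is a limit point $y^*\in\Delta^\circ$. It is a solution, and $\Phi_\kappa(y^{(k)})$ increases to $\Phi_\kappa(y^*)$.

If MD-HITS is well posed, then $y^*$ is the unique maximizer, by Lemma 2.1(a). Under (2.5) with $y^{(0)}=\pi$, the same conclusion follows from (2.10) and Step 3 of the proof of Theorem 2.3. In both cases every limit point has maximal value, so it equals $y^*$. ∎

## 4 Examples

Throughout this section the exponents are uniform, so $1/\alpha=d-1-t$.

### 4.1 A small community attached to a large one

Let $n>d$, $0<\omega<1$ and $V_s=\{0,\dots,n-1\}$. Define a probability distribution $\mu$ on tuples as follows:

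- The tuple $(0,\dots,0)$ has mass $\omega/n$.
- For each $s$, mass $(1-\omega)/n$ is spread uniformly over the tuples whose only zero is in position $s$.
- The remaining mass is spread uniformly over the tuples without zeros.

Put $\mathcal A=n\mu$. This network is connected, and all one-mode marginals of $\mu$ are uniform. The uniform point is therefore a solution for every $\kappa$, with edge law $\mu$ and value $n^{1-\kappa}$. In particular $\pi$ is uniform, $\sigma_0=1$, $\pi_*=1/n$ and $N=n$.

**Proposition 4.1.** *Fix $d\ge2$ and $0<\gamma<1$.*

*(a) Theorem 2.3(a) becomes false if $\pi_*^t$ is replaced by $\pi_*^{\gamma t}$ in (2.3).*

*(b) Theorem 2.3(b) becomes false if $N^{1-\kappa}$ is replaced by $N^{\gamma(1-\kappa)}$ in (2.5).*

*(c) For each $t\in(0,1)$, Theorem 2.4 becomes false if $(H_{1+t})$ is replaced by $(H_{1+\gamma t})$.*

*Proof.* We establish three properties of the network above.

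*A second solution.* The tuple with all blocks equal to $(z,1,\dots,1)$, where $z>0$, is an eigenvector exactly when
$$
z^{d-1-t}\big(1+\beta(z-1)\big)=\omega z^{d-1}+1-\omega,\qquad\beta=\frac{(d-1)(1-\omega)}{n-1}\le\frac dn .
$$
Suppose that $0<t<1$ and
$$
\omega\ge\Big(\frac{3d}{tn}\Big)^t.\tag{4.1}
$$
Then $z_0=tn/d>3$. At $z_0$ the left-hand side is at most $(1+t)z_0^{d-1-t}\le(3/z_0)^tz_0^{d-1}$, which is less than the right-hand side. As $z\to\infty$ the left-hand side dominates. So there is a root $z>z_0$, which gives a second solution.

*Correlations.* Given the positions of the zeros, the nonzero coordinates are independent and uniform. Thus $\varrho$ is the absolute correlation of the events $X_1=0$ and $X_2=0$. For $\omega\ge1/n$ this gives
$$
\varrho=\frac{\omega n-1}{n-1}\le\omega,\qquad\zeta\le\frac{1+(d-1)\omega}d,\tag{4.2}
$$
where the second bound follows by expanding the square in (2.2).

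*Splittings.* Fix $\omega\in[1/2,1)$ and let $n\to\infty$. In any partition of $V$, one side $S$ contains at most half of the nonzero indices. Let $m_s$ be the number of these in mode $s$.

By Hölder's inequality, the edges with exactly one zero contribute at most $d(n-1)^{-(d-1)/d}$ to $\Phi_1$. By the Hölder and AM–GM inequalities, the edges in $S$ without zeros contribute at most
$$
\frac n{(n-1)^d}\prod_sm_s^{1-1/d}\le\frac n{n-1}\,2^{1-d}.
$$
At $\kappa=1$, the maximum for a disjoint union of two networks is the larger of their two maxima, again by AM–GM. The edge $(0,\dots,0)$ has weight $\omega\ge2^{1-d}$ and is disjoint from the edges without zeros. Hence $\sigma(S)\le\omega+o(1)$, and
$$
\eta\le\xi\le\omega+o(1).\tag{4.3}
$$

We can now prove the three statements. In (a) and (b), fix $\omega\in[1/2,1)$ and put $t_n=\log(1/\omega)/\log n$.

(a) Choose $\delta>0$ with $\gamma(1+\delta)<1$, and take $t=(1+\delta)t_n$. The right-hand side of (4.1) tends to $\omega^{1+\delta}<\omega$, so uniqueness fails for large $n$. On the other hand, $(1-t)n^{-\gamma t}\to\omega^{\gamma(1+\delta)}>\omega$. By (4.3), the modified condition holds for large $n$.

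(b) The point of $\Delta$ concentrated on the zero indices has value $\omega$. So $\pi$ is not a maximizer when $\kappa>1+t_n$. Let $\kappa_1\in[1,1+t_n]$ be the largest parameter at which it is a maximizer.

By (4.2), $\kappa_1\zeta<1$ for large $n$, so the Hessian at $\pi$ is nonsingular. For $\kappa$ near $\kappa_1$, the point $\pi$ is then the only critical point in a fixed neighbourhood. Maximizers for $\kappa\downarrow\kappa_1$ therefore accumulate at a second maximizer of $\Phi_{\kappa_1}$. By Lemma 2.1(c), $\kappa_1>1$.

At $\kappa_1$ we have $t\le dt_n$. Hence $(1-t)n^{\gamma(1-\kappa_1)}\ge(1-dt_n)\,\omega^\gamma>\eta$ for large $n$, and the modified condition holds.

(c) Fix $t$ and take $\omega=(3d/(tn))^t$. For large $n$ we have $1/n\le\omega<1$, and uniqueness fails by (4.1). Also, for large $n$,
$$
\varrho\le\omega\le\frac{1-\gamma t}{1+\gamma t}\,n^{-\gamma t}.
$$
The edge law of the uniform solution does not depend on the exponent. So Corollary 2.5, applied with $\gamma t$ in place of $t$, gives $(H_{1+\gamma t})$. ∎

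On this family, with $\omega\in[1/2,1)$ fixed, (2.3) guarantees well-posedness up to $t=(1-o(1))t_n$, and uniqueness fails at some $t=(1+o(1))t_n$. Letting $\omega\to1$ and using (4.2) also shows that the simpler bound (2.4) cannot be enlarged by any constant factor greater than $d/(d-1)$. For MD-HITS this factor is $5/4$.

### 4.2 Sparse networks with an exact threshold

Let $n\ge2$ and $2\le k\le d-1$. An *orthogonal array of strength $k$ and index one* is an unweighted network with $n$ indices per mode, in which any $k$ components from distinct modes lie in exactly one edge. It has $n^k$ edges among $n^d$ possible tuples. For a prime $n\ge d$, an example is obtained by evaluating the polynomials of degree less than $k$ over $\mathbb F_n$ at $d$ fixed points.

**Proposition 4.2.** *On such a network, MD-HITS with uniform exponent $\alpha$ is well posed if and only if $\alpha\le1/(d-k)$.*

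*Proof.* The network is connected, so the case $t\le0$ is covered by [3, 11] and Lemma 2.1(c). The uniform $y$ is always a solution, and any $k$ coordinates are independent under $\mu^y$. With modes indexed cyclically, Hölder's inequality gives
$$
\mathbb E_y\prod_sg_s^{k/d}\le\prod_s\big(\mathbb E_y\,g_sg_{s+1}\cdots g_{s+k-1}\big)^{1/d}=\prod_s(\mathbb E_yg_s)^{k/d}.
$$
Thus $(H_k)$ holds. Theorem 2.4 applies for $0<t\le k-1$, and $t\le k-1$ is equivalent to $\alpha\le1/(d-k)$.

Conversely, let $\alpha>1/(d-k)$. Fix an edge $e^0$, and let $x$ equal $z\ge1$ on $e^0$ and $1$ elsewhere. Consider the edges through a component $v\in V_s$ that agree with $e^0$ on a prescribed set of $j$ other modes. If $j<k$, there are $n^{k-1-j}$ of them. If $j\ge k$, there is one when $v\in e^0$ and none otherwise.

Expanding $f_s(x)$ in powers of $z-1$, we find that $x$ is an eigenvector exactly when
$$
(z^{1/\alpha}-1)\sum_{j=0}^{k-1}\binom{d-1}jn^{k-1-j}(z-1)^j=\sum_{j=k}^{d-1}\binom{d-1}j(z-1)^j .
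$$
For $z$ slightly larger than one the left-hand side is larger, since $k\ge2$. For large $z$ the right-hand side is larger, since $1/\alpha+k-1<d-1$. A root $z>1$ gives a second positive eigenvector. ∎

For $d=5$ the thresholds are as follows. The bound in [3] is $\alpha<1/4$ in every case.

| Strength $k$ | Density | Largest well-posed $\alpha$ | $\rho(M_\alpha)$ |
|---|---|---|---|
| 2 | $n^{-3}$ | $1/3$ | $4/3$ |
| 3 | $n^{-2}$ | $1/2$ | $2$ |
| 4 | $n^{-1}$ | $1$ | $4$ |

## 5 Conclusions

The condition $\rho(M_\alpha)<1$ describes the exact range of well-posedness of MD-HITS on disconnected networks, and on no others. Every connected network admits the larger range (2.3), whose leading constant is optimal in the worst case, and Algorithm 1 converges globally on that range. Individual networks can admit considerably larger exponents, as the orthogonal arrays show.

Two questions remain open. We have not proved that the undamped iteration of [3] converges under (2.3). Also, for $t>1$ our uniqueness criterion needs uniform exponents and exact independence of coordinates, and a version under approximate independence would be useful.
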